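\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Sharp identifiability of mixtures of partially linear experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability results for mixtures of experts usually restrict the error distributions and require the experts to be pairwise different. We show that a softmax gate can replace both assumptions. For a mixture of $C$ partially linear experts with arbitrary error laws, we determine exactly which gating and regression slopes guarantee identifiability, for almost all gating intercepts, as soon as the experts are not all identical. For $C\ge4$ there are only two obstructions: two components share both slopes, or all regression slopes are equal and the gating slopes lie in an arithmetic progression with $2C-2$ terms. The second obstruction disappears under normal errors. The same threshold decides when the conditional mean alone identifies the model, and in that case we also prove a Lipschitz bound for the parameters.
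\end{abstract}

\section{Introduction}

Finite mixtures of regressions go back to \citet{quandt}. \citet{jacobs} let the mixing probabilities depend on the covariates through a softmax gate, which gives the mixture of experts, and \citet{jiang} proved its identifiability for parametric experts. \citet{hwang} replaced each linear expert by the partially linear model of \citet{engle}. They proved that this mixture of partially linear experts (MoPLE) is identifiable when the errors are normal and no two experts share both their slope and their variance. Later work has enlarged the error family. \citet{skhosana} used shifted asymmetric Laplace errors, and \citet{maleki} used two-piece scale mixtures of normals in censored MoPLE. \citet{oh} allowed nonparametric normal scale mixtures whose characteristic functions decay at different rates. Each of these results restricts the error laws and requires pairwise different experts.

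A second line of work leaves the errors unspecified and uses the motion of the components relative to one another. \citet{hunter} and \citet{ma} assumed constant mixing probabilities and distinct slopes. \citet{kitamura} treated non-parallel nonparametric regression functions, and also considered covariate-dependent weights. When the components do not move and the weights are unrestricted, only partial identification is possible \citep{henry}. \citet{deb} showed that a logistic weight can restore identifiability in a mixture of two components, one of which is known. This is the closest precedent we know for using the form of the gate as the source of identification.

In this paper, we determine how much the softmax gate identifies for any number $C$ of unknown components. The errors need no density, moments or symmetry. The experts may be parallel or linearly dependent, and some may coincide. Theorem~\ref{thm:main} gives a necessary and sufficient condition on the slopes for identifiability outside a closed null set of gating intercepts, and this null set depends on $C$ alone. The condition is arithmetic. For example, with four parallel experts the gating slopes $0,1,2,6$ satisfy it, whereas for $0,1,2,5$ identifiability fails on an open set of intercepts. Theorem~\ref{thm:normal} treats normal errors and contains the theorem of \citet{hwang}. Theorems~\ref{thm:mean} and \ref{thm:stable} recover the model from its regression function alone. That setting was studied by \citet{nguyen}, whose condition for fast parameter rates excludes linear experts.

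Section 2 recalls MoPLE, analyzes the gate and proves the main result. Section 3 concerns estimation through the regression function. Section 4 gives conditions that are easy to check, together with examples, and Section 5 discusses what remains open.

\section{Mixture of partially linear experts with unspecified errors}

\subsection{Mixture of partially linear experts}

Let $Y\in\R$ be a response, $X\in\R^p$ a covariate, and $U$ a further covariate of any finite dimension. Throughout, $C\ge2$. MoPLE has the conditional density
\begin{equation}\label{eq:normal}
p(y\mid x,u)=\sum_{c=1}^C\pi_c(x)\,\phi\bigl(y;x^\top\beta_c+g_c(u),\sigma_c^2\bigr),
\qquad
\pi_c(x)=\frac{w_c\exp(x^\top\alpha_c)}{\sum_{j=1}^Cw_j\exp(x^\top\alpha_j)},
\end{equation}
where $\phi(\cdot;\mu,\sigma^2)$ is the normal density. We call $\alpha_c$ the gating slopes and $\beta_c$ the regression slopes. The weights $w_c=\exp(\alpha_{0c})$ encode the gating intercepts. The last component is the baseline, so $\alpha_C=0$ and $w_C=1$, and we write $w=(w_1,\ldots,w_{C-1})$.

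Theorem 1 of \citet{hwang} assumes that the $g_c$ are continuous and that the pairs $(\beta_c,\sigma_c^2)$ are distinct. Its proof varies $x$ while $u$ is held fixed. We make this requirement explicit.
\begin{itemize}
\item[(A)] For almost every $u$, the support of the conditional law of $X$ given $U=u$ has positive Lebesgue measure.
\end{itemize}
Here and below, ``almost every $u$'' refers to the law of $U$. Under (A), for almost every $u$, a real analytic function of $x$ that vanishes almost surely given $U=u$ vanishes on $\R^p$. It would not suffice that the support of $X$ contains an open set and that no coordinate of $X$ is a function of $U$. Indeed, if $X$ is standard normal in $\R^2$ and $U=X_1+X_2$, then replacing $\beta_c$ by $\beta_c+(1,1)^\top$ and $g_c(u)$ by $g_c(u)-u$ does not change the law of the data.

\subsection{Gating network}

Write $e_a(x)=\exp(x^\top a)$. The functions $e_a$, $a\in\CC^p$, are linearly independent over the polynomials in $x$. In each algebraic argument below, the exponents are real and generate a group $\Lambda\cong\Z^r$. The finite complex combinations of the $e_a$, $a\in\Lambda$, therefore form a ring $\CC[\Lambda]$ of Laurent polynomials in $r$ variables. This way of factoring exponential sums goes back to \citet{ritt}. The ring has unique factorization, and its units are the single terms $\kappa e_a$, $\kappa\ne0$. We write $f\sim h$ if $f$ is a unit times $h$.

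The Newton polytope of a nonzero sum is the convex hull of its exponents, regarded as points of $\Z^r$. We call its dimension the \emph{rank} of the sum. The Newton polytope of a product is the Minkowski sum of those of the factors.

We compare the denominators of two gates,
\[
D=\sum_{c=1}^Cw_ce_{\alpha_c},\qquad
\tilde D=\sum_{k=1}^K\tilde w_ke_{\tilde\alpha_k},\qquad K\le C,\quad \tilde w_k>0 .
\]
Call distinct vectors $\alpha_1,\ldots,\alpha_C$ \emph{crowded} if they lie in an arithmetic progression $\{a+j\delta: j=0,\ldots,L_C-1\}$ in $\R^p$, where
\[
L_2=1,\qquad L_3=3,\qquad L_C=2C-2\quad(C\ge4).
\]
In particular, two distinct vectors are never crowded. Equality of two models will lead to one of the following situations.
\begin{itemize}
\item[(I)] The sets $\{1,\ldots,C\}$ and $\{1,\ldots,K\}$ are each divided into $J\ge2$ nonempty blocks, with distinct exponents within every block. The corresponding partial sums satisfy $D_j/D=\tilde D_j/\tilde D$ for $j=1,\ldots,J$.
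\item[(II)] The $\alpha_c$ are distinct and not crowded, and the $\tilde\alpha_k$ are distinct. There are real numbers $\nu_c$, not all equal, and real numbers $\tilde\nu_k$ such that
\begin{equation}\label{eq:ratio}
\frac ND=\frac{\tilde N}{\tilde D},\qquad\text{where}\quad
N=\sum_c\nu_cw_ce_{\alpha_c},\quad \tilde N=\sum_k\tilde\nu_k\tilde w_ke_{\tilde\alpha_k}.
\end{equation}
\end{itemize}

Call $C$ nonzero numbers \emph{generic} if the ratios of $C-1$ of them to the remaining one are algebraically independent over $\Q$. We use three known facts.
\begin{itemize}
\item[(F1)] Let $\FF\subset\CC$ be an algebraically closed field. Every divisor in $\CC[\Lambda]$ of a nonzero element of $\FF[\Lambda]$ is a constant multiple of an element of $\FF[\Lambda]$. This holds because polynomials that are irreducible over $\FF$ remain irreducible over $\CC$.
\item[(F2)] A sum of rank at least two with generic coefficients is irreducible in $\CC[\Lambda]$.
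\item[(F3)] Let $f(z)$ have degree $n$ and nonzero constant term, and suppose that it is not a polynomial in $z^d$ for any $d>1$. If two of its coefficients are independent indeterminates $s,t$ and the others lie in a field $F$ of characteristic zero, then its Galois group over $F(s,t)$ is the symmetric group $S_n$ \citep{cohen}.
\end{itemize}
Fact (F2) follows from Bertini's theorem: if a morphism from a smooth irreducible complex variety to a projective space has image of dimension at least two, then the preimage of a general hyperplane is reduced and irreducible \citep[Th\'eor\`eme 6.3]{jouanolou}. Apply this to the map on $(\CC\setminus\{0\})^r$ given by the monomials of the sum. The resulting Zariski open set contains a generic coefficient vector. Up to scaling, any two generic vectors are related by a field automorphism of $\CC$, which preserves irreducibility.

The next lemma adapts the classical general position argument for curves \citep[Chapter III]{acgh}.

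\begin{lemma}\label{lem:roots}
Let $C\ge3$. Let $\mathcal F$ be the set of polynomials in $z$ with exactly $C$ terms, generic coefficients, nonzero constant term, and exponents whose greatest common divisor is one. For $f\in\mathcal F$, the following hold.
\begin{itemize}
\item[(a)] The roots of $f$ are simple, and any $C-1$ of them are algebraically independent over $\Q$.
\item[(b)] If the exponents of $h$ are among those of $f$, and $h$ vanishes at $C-1$ roots of $f$, then $h$ is a constant multiple of $f$.
\item[(c)] The exponents of any nonconstant divisor of $f$ in $\CC[z]$ have greatest common divisor one.
\item[(d)] If $\tilde f\in\mathcal F$ shares $C$ roots with $f$, then $\tilde f$ is a constant multiple of $f$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $f$ and $\tilde f$ monic. By (F3), the roots of $f$ are simple and every permutation of them is induced by an automorphism of the field they generate over $\Q$. This field has transcendence degree $C-1$. Hence some $C-1$ roots are algebraically independent, and so any $C-1$ are. This proves (a).

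Let $\zeta_1,\ldots,\zeta_{C-1}$ be distinct roots, and let $a_1,\ldots,a_C$ be the exponents of $f$. Each maximal minor of the matrix $(\zeta_i^{a_c})$ is a nonzero integer polynomial evaluated at the $\zeta_i$, so it is nonzero by (a). The kernel of the matrix is thus a line, which proves (b). By Cramer's rule, the coefficients of $f$ also lie in $E=\Q(\zeta_1,\ldots,\zeta_{C-1})$.

A nonconstant divisor that is a polynomial in $z^d$, $d>1$, has two distinct roots whose ratio is a root of unity. This contradicts (a), because $C-1\ge2$, and (c) follows.

For (d), let $\zeta_1,\ldots,\zeta_C$ be common roots. Both polynomials have coefficients in $E$. Every root of $f$ other than $\zeta_1,\ldots,\zeta_{C-1}$ is the image of $\zeta_C$ under an automorphism that fixes $E$, so it is a root of $\tilde f$. Thus $f$ divides $\tilde f$, and by symmetry $f=\tilde f$.
\end{proof}

\begin{proposition}\label{prop:rigid}
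There is a nonzero real polynomial $H_C$ in $C-1$ variables, depending only on $C$, with the following property. If $H_C(w)\ne0$ and either (I) or (II) holds, then $\tilde D\sim D$.
\end{proposition}

\begin{proof}
In Steps 1--3 we assume that $w_1,\ldots,w_C$ are generic. Scale the second gate so that $\tilde w_K=1$, and let $\KK\subset\CC$ be the algebraic closure of $\Q(\tilde w_1,\ldots,\tilde w_{K-1})$. Since $K\le C$, we have the following.
\begin{itemize}
\item[($*$)] If $\KK$ contains $C-1$ algebraically independent numbers, then $K=C$ and $\tilde w_1,\ldots,\tilde w_C$ are generic.
\end{itemize}

\emph{Step 1: situation (I).} We claim that $D_1,\ldots,D_J$ have no common nonunit factor. Let the first block contain the index $C$, and let $\FF$ be the algebraic closure of the field generated by the weights in that block. By (F1), a common nonunit factor may be taken in $\FF[\Lambda]$. By the Nullstellensatz it has a zero in $(\FF\setminus\{0\})^r$. Evaluating $D_2$ there gives a nontrivial linear relation over $\FF$ among the weights of the second block. These weights are algebraically independent over $\FF$, so the claim follows.

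Put $R=\tilde D/D$, so that $RD_j=\tilde D_j$ for all $j$. The reduced denominator of $R$ divides every $D_j$, and hence $R\in\CC[\Lambda]$. Since $R$ divides $\tilde D_1$, (F1) gives $R=\rho R_0$ with $\rho\in\CC$ and $R_0\in\KK[\Lambda]$. Then $\rho D_j=\tilde D_j/R_0$ has coefficients in $\KK$. Thus $\rho w_c\in\KK$ for all $c$, and $w_C=1$ gives $w_c\in\KK$. By ($*$), the claim applies to $\tilde D_1,\ldots,\tilde D_J$ as well. Their common factor $R$ is therefore a unit.

\emph{Step 2: situation (II), when $C=2$ or $D$ has rank at least two.} The ratio in \eqref{eq:ratio} is not constant. If $C=2$, this forces $K=2$ and $\tilde\nu_1\ne\tilde\nu_2$. Both $N-\nu_1D$ and $\tilde N-\tilde\nu_1\tilde D$ are then units, so both fractions are in lowest terms and $\tilde D\sim D$.

If $D$ has rank at least two, it is irreducible by (F2). It does not divide $N$: the Newton polytope of $N$ lies in that of $D$, so the quotient would be constant. Hence $D$ divides $\tilde D$. By (F1) and ($*$), $\tilde D$ has generic coefficients. Its rank is at least that of $D$, so it is irreducible too, and $\tilde D\sim D$.

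\emph{Step 3: situation (II), when $C\ge3$ and $D$ has rank one.} Let $\delta$ generate the group spanned by the differences of the $\alpha_c$, and put $z=e_\delta$. After multiplying $N$ and $D$ by a common unit, we have $D=f(z)$ and $N=h(z)$ for real polynomials $f\in\mathcal F$ and $h$. Since the slopes are not crowded, $n=\deg f\ge L_C\ge2C-3$. Write $h/f=M/P$ in lowest terms, with $P$ monic. By Lemma~\ref{lem:roots}(b),
\begin{equation}\label{eq:degree}
\deg P\ge n-(C-2).
\end{equation}
In particular, $\deg P\ge C-1$. A B\'ezout identity in $\CC[z]$ shows that $M(z)$ and $P(z)$ remain coprime in $\CC[\Lambda]$, so $P(z)$ divides $\tilde D$. By (F1), the roots of $P$ lie in $\KK$. Lemma~\ref{lem:roots}(a) and ($*$) now show that $\tilde D$ has $C$ generic coefficients.

If $\tilde D$ had rank at least two, (F2) would give $\tilde D\sim P(z)$, which has rank one. So $\tilde D$ has rank one, and the same construction gives $\tilde\delta$, $\tilde f\in\mathcal F$, $\tilde h$ and $\tilde P$. Uniqueness of lowest terms yields $P(e_\delta)\sim\tilde P(e_{\tilde\delta})$. By Lemma~\ref{lem:roots}(c), the differences of the exponents on the two sides generate $\Z\delta$ and $\Z\tilde\delta$. These groups are equal, so we may choose $\tilde\delta=\delta$, and then $\tilde P=P$. If $\deg P\ge C$, Lemma~\ref{lem:roots}(d) gives $\tilde D\sim D$.

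Otherwise \eqref{eq:degree} gives $n\le2C-3$, which leaves only $C=n=3$ and $\deg P=2$. Choose the sign of $\delta$ so that $f$ has exponents $0,1,3$, and take $f$ monic. Since $f$ has positive coefficients,
\[
f=(z+s)P,\qquad P=z^2-sz+t,\qquad s>0 .
\]
Subtracting a constant from both sides of \eqref{eq:ratio}, we may assume that $h$ has no cubic term. Then $h=\kappa(z+s)$ with $\kappa\ne0$, so $\tilde h=\kappa\tilde f/P$. Inequality \eqref{eq:degree} for $\tilde f$ gives $\deg\tilde f\le3$. Degree two is impossible, because $P$ has coefficients of both signs. Thus $\tilde f$ is cubic, and $\tilde h$ has exponents $0$ and $1$. These must be exponents of $\tilde f$, whose exponents are therefore $0,1,3$. A cubic multiple of $P$ without a quadratic term is proportional to $f$, so again $\tilde D\sim D$.

\emph{Step 4: the polynomial $H_C$.} Fix one of the two situations, together with $K$, the exponents and, in (I), the blocks. Let $\mathcal B$ be the set of $w\in(0,\infty)^{C-1}$ for which that situation holds with $\tilde D\not\sim D$ for some choice of the remaining coefficients. The relation $\tilde D\sim D$ says that $e_{\alpha_c}\tilde D=\kappa e_{\tilde\alpha_k}D$ for some $c$, $k$ and $\kappa>0$. In this relation, and in (I) and (II) after clearing denominators, the only exponents are the sums $\alpha_c+\tilde\alpha_k$. Comparing coefficients gives polynomial equations that depend only on $K$, the blocks, and the pattern of equalities among these sums.

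Consequently, only finitely many sets $\mathcal B$ arise as $p$ and the exponents vary. Each is semialgebraic, since projections of semialgebraic sets are semialgebraic \citep[Chapter 2]{bcr}. By Steps 1--3, none contains a generic point, so each has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Let $H_C$ be the product of these finitely many polynomials.
\end{proof}

The next result shows that every crowded configuration has to be excluded.

\begin{proposition}\label{prop:sharp}
Suppose that $\alpha_1,\ldots,\alpha_C$ are crowded. For all $w$ in a nonempty open set, \eqref{eq:ratio} has a solution in which $K\le C$, the $\nu_c$ are not all equal, and $\tilde D\not\sim D$.
\end{proposition}

\begin{proof}
Here $C\ge3$. As in Step 3, write $D\sim f(z)$, where now $n=\deg f\le L_C-1$. Suppose that $f=PQ$ over $\R$, where
\begin{equation}\label{eq:factor}
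d=\deg P\le C-1,\qquad 1\le n-d\le C-2,\qquad\text{all $d+1$ coefficients of $P$ are positive.}
\end{equation}
The real polynomials that use only the exponents of $f$ below $n$ form a space of dimension $C-1>\deg Q$. This space contains a nonzero multiple $h$ of $Q$, and $h/f=(h/Q)/P$. The numerator $h/Q$ has degree less than $d$. We may therefore take $\tilde D=P(z)$, which has $d+1\le C$ terms. Since $d<n$, we have $\tilde D\not\sim D$. It remains to obtain \eqref{eq:factor} for an open set of positive coefficients of $f$. Scaling $f$ then gives $w_C=1$.

If $C=3$, then $n=2$, and we take $f$ near $(z+1)(z+2)$. If $C\ge4$, then $3\le n\le2C-3$, and it suffices to factor $1+z^n$ as in \eqref{eq:factor}. Its roots are simple, so such a factorization persists for all nearby real polynomials of degree $n$. These include an open set of polynomials with the prescribed exponents and positive coefficients.

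For $n=3$, take $P=1+z$. For $n\ge4$, any integer $d\in[n/2,n/2+1]$ satisfies the inequalities in \eqref{eq:factor}. Let $P_0$ be the monic factor of $1+z^n$ formed from the roots with negative real part. All its coefficients are positive, since this holds for its real linear and quadratic factors.
\begin{itemize}
\item If $n\equiv0$ or $1\pmod4$, then $\deg P_0=\lceil n/2\rceil$. Take $P=P_0$.
\item If $n\equiv2\pmod4$, then $\deg P_0=n/2-1\ge2$. Take $P=(1+z^2)P_0$.
\item If $n=4q+3$ with $q\ge1$, take $P=\prod_{j=1}^{q+1}\{z^2+2\cos(2\pi j/n)z+1\}$, of degree $(n+1)/2$.
\end{itemize}
In the last case, the factors with $j<q$ have positive coefficients. The product of the other two is
\[
z^4+(s-t)z^3+(2-st)z^2+(s-t)z+1,\qquad s=2\sin\frac{3\pi}{2n},\quad t=2\sin\frac{\pi}{2n}.
\]
Its coefficients are positive because $0<t<s\le2$ and $t<1$.
\end{proof}

\subsection{Proposed model}

We now remove the normality assumption. Let $G_c(\cdot\mid u)$ be any probability kernel on $\R$, representing the law of $g_c(u)$ plus the error in component $c$. For Borel sets $B$, the model is
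\begin{equation}\label{eq:model}
\Pr(Y\in B\mid X=x,U=u)=\sum_{c=1}^C\pi_c(x)\,G_c(B-x^\top\beta_c\mid u).
\end{equation}
The error law may thus depend on both $c$ and $u$. Once $G_c$ is identified, so is $g_c$ under any fixed centering convention. The $c$th \emph{expert} is the pair $(\beta_c,G_c)$. Kernels and functions that agree for almost every $u$ are regarded as equal.

A model with $C$ components is \emph{identifiable} if every model of the same form with $K\le C$ components and the same law of $(X,U,Y)$ has $K=C$ and, after a permutation, the same $\pi_c$, $\beta_c$ and $G_c$. The gating parameters then agree once the same baseline is chosen. No condition is placed on the competing model except $K\le C$, which is unavoidable because any component can be split in two. A model whose experts are all identical is never identifiable, since it reduces to one component.

\begin{theorem}\label{thm:main}
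Assume (A), fix the slopes $(\alpha_c,\beta_c)$, $c=1,\ldots,C$, and consider the following condition.
\begin{itemize}
\item[(S)] The pairs $(\alpha_c,\beta_c)$ are distinct, and if $\beta_1=\cdots=\beta_C$, then $\alpha_1,\ldots,\alpha_C$ are not crowded.
\end{itemize}
If (S) holds, then \eqref{eq:model} is identifiable whenever $H_C(w)\ne0$ and the experts are not all identical. If (S) fails, then for every $w$ in some nonempty open set there are kernels $G_c$, not all equal, for which \eqref{eq:model} is not identifiable.
\end{theorem}

\begin{proof}
Suppose that (S) holds, and mark the parameters of a competing model with tildes. Components with the same $(\tilde\alpha_k,\tilde\beta_k)$ can be merged by adding their weights and taking the weighted average of their kernels. We may assume that this has been done: once the merged model is shown to have $C$ components, no merging can have occurred.

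Let $\psi_c(t\mid u)$ be the characteristic function of $G_c(\cdot\mid u)$. By (A), for all $u$ outside a null set, and for all $x\in\R^p$ and $t\in\R$,
\[
\tilde D(x)\sum_cw_c\psi_c(t\mid u)e^{x^\top(\alpha_c+it\beta_c)}
=D(x)\sum_k\tilde w_k\tilde\psi_k(t\mid u)e^{x^\top(\tilde\alpha_k+it\tilde\beta_k)} .
\]
Fix $b\in\R^p$ and $t\ne0$. The exponents of $D$ and $\tilde D$ are real. Collecting the terms whose exponent has imaginary part $tb$ therefore gives
\[
\tilde D\sum_{c:\beta_c=b}\psi_c(t\mid u)w_ce_{\alpha_c}
=D\sum_{k:\tilde\beta_k=b}\tilde\psi_k(t\mid u)\tilde w_ke_{\tilde\alpha_k}.
\]
This extends to $t=0$ by continuity. Finite measures are determined by their Fourier transforms, so for every Borel set $B$,
\begin{equation}\label{eq:classes}
\frac1D\sum_{c:\beta_c=b}G_c(B\mid u)w_ce_{\alpha_c}
=\frac1{\tilde D}\sum_{k:\tilde\beta_k=b}\tilde G_k(B\mid u)\tilde w_ke_{\tilde\alpha_k}.
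\end{equation}

Taking $B=\R$ shows that the two models have the same set of regression slopes. If this set has at least two elements, then (I) holds, with blocks defined by the regression slope. If it has one element, choose $u$ outside the null set and $B$ such that the numbers $\nu_c=G_c(B\mid u)$ are not all equal. Then (II) holds. In both cases, Proposition~\ref{prop:rigid} gives $\tilde D=\kappa e_\gamma D$ for some $\kappa>0$ and $\gamma\in\R^p$.

Substitute this into \eqref{eq:classes} and compare coefficients. With $B=\R$, we obtain $K=C$ and a permutation $\tau$ such that
\[
\tilde\beta_{\tau(c)}=\beta_c,\qquad \tilde\alpha_{\tau(c)}=\alpha_c+\gamma,\qquad \tilde w_{\tau(c)}=\kappa w_c .
\]
These relations determine $\tau$ and do not involve $u$. They give $\tilde\pi_{\tau(c)}=\pi_c$. With general $B$, we obtain $\tilde G_{\tau(c)}(\cdot\mid u)=G_c(\cdot\mid u)$ for almost every $u$.

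Now suppose that (S) fails. If two pairs $(\alpha_c,\beta_c)$ coincide, those components can be merged, whatever the weights and kernels. Otherwise the regression slopes are equal and the gating slopes are crowded. Take $w$ and a solution of \eqref{eq:ratio} from Proposition~\ref{prop:sharp}. For small $\varepsilon>0$, put
\[
G_c=(\tfrac12+\varepsilon\nu_c)\,\mathcal N(0,1)+(\tfrac12-\varepsilon\nu_c)\,\mathcal N(0,2),
\]
and define $\tilde G_k$ from $\tilde\nu_k$ in the same way, keeping the common regression slope. By \eqref{eq:ratio}, the two models have the same law. No $\tilde\pi_k$ equals $\pi_1$, since that would imply $\tilde D\sim D$.
\end{proof}

When both models are required to have normal errors, crowded slopes are no longer an obstruction.

\begin{theorem}\label{thm:normal}
Assume (A). In \eqref{eq:normal}, let the $g_c$ be measurable and the triples $(\alpha_c,\beta_c,\sigma_c^2)$ distinct. The model is identifiable among models of the form \eqref{eq:normal} under either of the following conditions.
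\begin{itemize}
\item[(a)] $H_C(w)\ne0$, and the experts are not all identical.
\item[(b)] For some $c$, with positive probability, $(\beta_c,\sigma_c^2,g_c(U))\ne(\beta_j,\sigma_j^2,g_j(U))$ for all $j\ne c$.
\end{itemize}
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:classes} used neither (S) nor merging. Distinct normal laws are linearly independent \citep{teicher}. Hence, for almost every $u$, grouping the components of both models by the value of $(\beta,\sigma^2,g(u))$ gives blocks with $\tilde D_j=RD_j$, where $R=\tilde D/D$. The exponents within each block of $D$ are distinct.

Under (a), choose $u$ with at least two blocks, and combine equal exponents within each $\tilde D_j$. Then (I) holds, so $R$ is a unit. Under (b), choose $u$ for which some block, say the first, has one element. Then $R=\tilde D_1/D_1$ is a sum of, say, $q$ terms with positive coefficients. No cancellation occurs in $RD_j$, so it has at least as many terms as $D_j$. Thus $C\ge K\ge q+C-1$, and again $R$ is a unit.

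Write $R=\kappa e_\gamma$, which does not depend on $u$. The identities $\tilde D_j=RD_j$ show that each of the $C$ distinct triples $(\alpha_c+\gamma,\beta_c,\sigma_c^2)$ occurs in the competing model. Since $K\le C$, each occurs for exactly one index $\tau(c)$. The same identities then give $\tilde w_{\tau(c)}=\kappa w_c$ and $\tilde g_{\tau(c)}(u)=g_c(u)$ for almost every $u$.
\end{proof}

If the pairs $(\beta_c,\sigma_c^2)$ are distinct, then (b) holds. Applying Theorem~\ref{thm:normal} to the larger of two such models recovers Theorem 1 of \citet{hwang} under (A), for all intercepts and without continuity of the $g_c$.

\section{Estimation}

Least squares estimation uses only the regression function
\begin{equation}\label{eq:mean}
m(x,u)=E(Y\mid X=x,U=u)=\sum_{c=1}^C\pi_c(x)\{x^\top\beta_c+g_c(u)\}.
\end{equation}
In this section, \eqref{eq:mean} is the only assumption on $Y$, so the errors may also depend on $x$. An expert is now a pair $(\beta_c,g_c)$, and identifiability refers to competing functions of the form \eqref{eq:mean} with $K\le C$.

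\begin{theorem}\label{thm:mean}
Assume (A). If the gating slopes are distinct and not crowded, then \eqref{eq:mean} is identifiable whenever $H_C(w)\ne0$ and the experts are not all identical. For any other gating slopes, and every $w$ in some nonempty open set, there are experts, not all identical, for which \eqref{eq:mean} is not identifiable.
\end{theorem}

\begin{proof}
Merge competing components with equal gating slopes, as before. For $v\in\R^p$, put
\[
N_{v,u}=\sum_c\{v^\top\beta_c+g_c(u)\}w_ce_{\alpha_c},
\]
and define $\tilde N_{v,u}$ likewise. By (A), for almost every $u$ we have $N_{x,u}(x)\tilde D(x)=\tilde N_{x,u}(x)D(x)$ for all $x$. The polynomial multiplying each exponential must be the same on both sides. Therefore
\begin{equation}\label{eq:free}
N_{v,u}/D=\tilde N_{v,u}/\tilde D\qquad\text{for every }v\in\R^p .
\end{equation}
Choose $(v,u)$ such that the numbers $v^\top\beta_c+g_c(u)$ are not all equal. Then (II) holds, so $\tilde D=\kappa e_\gamma D$. This matches the components of the two gates. Comparing coefficients in \eqref{eq:free}, for all $v$ and almost every $u$, matches the experts.

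Conversely, two components with equal gating slopes can always be merged. For crowded slopes, use Proposition~\ref{prop:sharp} with zero regression slopes, $g_c=\nu_c$ and $\tilde g_k=\tilde\nu_k$.
\end{proof}

The identification is also stable. Write $\theta=(\eta,\xi)$, where $\eta=(\alpha_{0c},\alpha_c)_{c<C}$ and $\xi=(\beta_c,g_c)_{c\le C}$. We use the Hilbert norm formed from the Euclidean norms and the norms $\{Eg_c(U)^2\}^{1/2}$. Relabeling the components includes resetting the baseline.

\begin{theorem}\label{thm:stable}
Let $\theta$ have finite norm and satisfy the conditions for identifiability in Theorem~\ref{thm:mean}. Suppose that, for almost every $u$, the conditional law of $X$ given $U=u$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball $S$. For every $r_0<\infty$ there is $\Gamma<\infty$ such that each $C$-component parameter $\tilde\theta$ with $\|\tilde\theta\|\le r_0$ satisfies, after relabeling,
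\[
\|\tilde\theta-\theta\|^2\le\Gamma\,E\{m_{\tilde\theta}(X,U)-m_\theta(X,U)\}^2 .
\]
\end{theorem}

\begin{proof}
It suffices to treat $X$ uniform on $S$ and independent of $U$. We have $m_\theta=A(\eta)\xi$, where $A(\eta)$ is a bounded linear map into $L^2$ that depends smoothly on $\eta$. If $T$ is the derivative of $m_\theta$ at $\theta$, then, for $\tilde\eta$ near $\eta$,
\begin{equation}\label{eq:taylor}
m_{\tilde\theta}-m_\theta=T(\tilde\theta-\theta)+O\bigl(\|\tilde\eta-\eta\|\,\|\tilde\theta-\theta\|\bigr).
\end{equation}

We first show that $T$ is injective. Let $T\dot\theta=0$. Put $\ell_c(v)=\dot\alpha_{0c}+v^\top\dot\alpha_c$, with $\ell_C=0$, and
\[
\dot D_v=\sum_c\ell_c(v)w_ce_{\alpha_c},\qquad
\dot N_{v,u}=\sum_c\bigl[\ell_c(v)\{v^\top\beta_c+g_c(u)\}+v^\top\dot\beta_c+\dot g_c(u)\bigr]w_ce_{\alpha_c}.
\]
The argument for \eqref{eq:free} gives $\dot N_{v,u}D=N_{v,u}\dot D_v$ for all $v$ and almost every $u$. Hence, for small $s\ne0$,
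\[
\frac{N_{v,u}}{D}=\frac{N_{v,u}+s\dot N_{v,u}}{D+s\dot D_v}.
\]
Fix such a $u$ at which the pairs $(\beta_c,g_c(u))$ are not all equal. For a dense set of $v$, the last display is an instance of (II), so $D+s\dot D_v\sim D$. The two sums have the same exponents and the same coefficient of $e_{\alpha_C}$, so $\dot D_v=0$. It follows that $\dot\eta=0$. Then $\dot N_{v,u}=0$ for all $v$ and almost every $u$, which gives $\dot\xi=0$.

The $\pi_c$ are linearly independent on $S$. Thus $T$ is bounded below on the closed subspace where only the $g_c$ vary. This subspace has finite codimension, so $T$ has closed range and, being injective, is bounded below. By \eqref{eq:taylor}, the desired inequality holds whenever $\|\tilde\eta-\eta\|\le\varepsilon$, for some $\varepsilon>0$.

Finally, let $\|\theta_n\|\le r_0$ and $m_{\theta_n}\to m_\theta$ in $L^2$. Along a subsequence, $\eta_n\to\eta^*$ and $\xi_n\to\xi^*$ weakly, so $A(\eta^*)\xi^*=m_\theta$. By Theorem~\ref{thm:mean}, $\eta^*$ is a relabeling of $\eta$. There is therefore $\varepsilon'>0$ such that $\|m_{\tilde\theta}-m_\theta\|\le\varepsilon'$ implies $\|\tilde\eta-\eta\|\le\varepsilon$ after relabeling. For the remaining $\tilde\theta$, the inequality holds for large $\Gamma$ because its left side is bounded.
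\end{proof}

Thus any $L^2$ convergence rate for the regression function, attained within a bounded set of $C$-component parameters, passes to the gating parameters, the $\beta_c$ and the $g_c$. This transfer needs no smoothness of the $g_c$ and holds even when some experts coincide.

\section{Practical issues}

Crowding is easy to rule out. Distinct gating slopes are not crowded if they are not collinear, or if their largest pairwise distance exceeds $2C-3$ times the smallest. The condition on the intercepts is less explicit, but in two useful cases it can be removed.

\begin{proposition}\label{prop:all}
In Theorems~\ref{thm:main} and \ref{thm:mean}, the requirement $H_C(w)\ne0$ can be dropped if either
\begin{itemize}
\item[(a)] $\alpha_1,\ldots,\alpha_{C-1}$ are linearly independent over $\Q$, or
\item[(b)] $\alpha_1,\ldots,\alpha_C$ are distinct vertices of their convex hull in $\R^p$, and the experts are pairwise different.
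\end{itemize}
\end{proposition}

\begin{proof}
The requirement was used only to obtain $\tilde D\sim D$. Under (a), there is a $\Q$-linear map $\ell:\R^p\to\R$ such that $H_C$ does not vanish at $(w_c\exp\ell(\alpha_c))_{c<C}$. The ring automorphism $e_a\mapsto\exp(\ell(a))e_a$ preserves (I), (II) and the relation $\sim$, so Proposition~\ref{prop:rigid} applies.

Under (b), a linear combination of finitely many identities \eqref{eq:classes}, or \eqref{eq:free}, gives \eqref{eq:ratio} with pairwise distinct $\nu_c$. Combine equal exponents in $\tilde D$ and $\tilde N$. For $v$ outside finitely many hyperplanes, evaluate \eqref{eq:ratio} at $sv$ and let $s\to\infty$. This gives $\nu_c=\tilde\nu_k$, where $c$ maximizes $v^\top\alpha_c$ and $k$ maximizes $v^\top\tilde\alpha_k$. Every $c$ occurs. Hence there are $C$ exponents $\tilde\alpha_k$, all vertices of their convex hull, and after relabeling $\tilde\nu_c=\nu_c$. Taking closures shows that the normal cones at $\alpha_c$ and $\tilde\alpha_c$ coincide.

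If $\alpha_c$ and $\alpha_j$ span an edge, choose $v$ in these two normal cones and in no other. Evaluate \eqref{eq:ratio} at $x+sv$ and let $s\to\infty$. Since $\nu_c\ne\nu_j$, we obtain $\pi_c(x)/\pi_j(x)=\tilde\pi_c(x)/\tilde\pi_j(x)$. The edge graph of a polytope is connected, so the two gates agree.
\end{proof}

Condition (a) holds for almost all gating slopes, even when $p=1$. Condition (b) says that each expert takes over the gate far out in some direction.

Exceptional intercepts cannot be avoided in general. Take $D=(1+e^{x_1})(1+e^{x_2})$, whose four slopes are not crowded, and let each expert depend only on the first coordinate of its gating slope. The factor $1+e^{x_2}$ cancels, and the model reduces to two components.

The threshold for $C=4$ can be seen in the identity
\[
\frac{2-2z+z^2}{2+2z+z^2+z^5}=\frac{1}{1+2z+2z^2+z^3},\qquad z=e^x .
\]
Before a baseline is fixed, the left side has gating slopes $(0,1,2,5)$ and weights $(2,2,1,1)$. The right side has slopes $(0,1,2,3)$ and weights $(1,2,2,1)$. For any function $g(u)$, the expert means $(g,-g,g,0)$ under the first gate and $(g,0,0,0)$ under the second give the same regression function. If the slope $5$ is replaced by $6$, Theorem~\ref{thm:mean} excludes every such coincidence for almost all weights.

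\section{Discussion}

We have characterized the slopes for which a mixture of partially linear experts with arbitrary errors is identifiable at almost all gating intercepts. The only condition left on the experts, that they are not all identical, is necessary. The corresponding characterization for the regression function has the same threshold and comes with a Lipschitz bound.

Several questions remain. We have not written $H_C$ in closed form, and on its zero set we have only the sufficient conditions of Theorem~\ref{thm:normal}(b) and Proposition~\ref{prop:all}. The constant in Theorem~\ref{thm:stable} depends on the true parameter, and that theorem does not cover fits with too many components, for which \citet{nguyen} found very slow rates. Finally, our arguments rely on the softmax form, and other gates would need a separate analysis.

\begin{thebibliography}{99}

\bibitem[Arbarello et al.(1985)]{acgh}
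Arbarello, E., Cornalba, M., Griffiths, P. A. and Harris, J. (1985). \emph{Geometry of Algebraic Curves, Volume I}. Springer.

\bibitem[Bochnak et al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Cohen(1980)]{cohen}
Cohen, S. D. (1980). The Galois group of a polynomial with two indeterminate coefficients. \emph{Pacific Journal of Mathematics}, 90, 63--76.

\bibitem[Deb et al.(2022)]{deb}
Deb, N., Saha, S., Guntuboyina, A. and Sen, B. (2022). Two-component mixture model in the presence of covariates. \emph{Journal of the American Statistical Association}, 117, 1820--1834.

\bibitem[Engle et al.(1986)]{engle}
Engle, R. F., Granger, C. W. J., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. \emph{Journal of the American Statistical Association}, 81, 310--320.

\bibitem[Henry et al.(2014)]{henry}
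Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics}, 5, 123--144.

\bibitem[Hunter and Young(2012)]{hunter}
Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. \emph{Journal of Nonparametric Statistics}, 24, 19--38.

\bibitem[Hwang et al.(2024)]{hwang}
Hwang, Y., Seo, B. and Oh, S. (2024). Mixture of partially linear experts. arXiv:2405.02905.

\bibitem[Jacobs et al.(1991)]{jacobs}
Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 79--87.

\bibitem[Jiang and Tanner(1999)]{jiang}
Jiang, W. and Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks}, 12, 1253--1258.

\bibitem[Jouanolou(1983)]{jouanolou}
Jouanolou, J.-P. (1983). \emph{Th\'eor\`emes de Bertini et applications}. Birkh\"auser.

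\bibitem[Kitamura and Laage(2018)]{kitamura}
Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

\bibitem[Ma et al.(2021)]{ma}
Ma, Y., Wang, S., Xu, L. and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST}, 30, 429--444.

\bibitem[Maleki and McLachlan(2026)]{maleki}
Maleki, M. and McLachlan, G. J. (2026). Mixture of censored partially linear experts models for symmetric or asymmetric data with or without outlying observations: a novel approach with two-piece scale-mixture of normal distributions. arXiv:2610.27424.

\bibitem[Nguyen et al.(2024)]{nguyen}
Nguyen, H., Ho, N. and Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. \emph{International Conference on Machine Learning}. arXiv:2402.02952.

\bibitem[Oh et al.(2026)]{oh}
Oh, S., Lachos, V. H. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.

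\bibitem[Quandt(1972)]{quandt}
Quandt, R. E. (1972). A new approach to estimating switching regressions. \emph{Journal of the American Statistical Association}, 67, 306--310.

\bibitem[Ritt(1927)]{ritt}
Ritt, J. F. (1927). A factorization theory for functions $\sum_{i=1}^na_ie^{\alpha_ix}$. \emph{Transactions of the American Mathematical Society}, 29, 584--596.

\bibitem[Skhosana and Nguyen(2026)]{skhosana}
Skhosana, S. B. and Nguyen, H. D. (2026). Shifted asymmetric Laplace mixtures of experts. arXiv:2605.02012.

\bibitem[Teicher(1963)]{teicher}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.

\end{thebibliography}

\end{document}
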